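\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\scc}{\mathsf{c}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sn}{\mathsf{n}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

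\title{Arbitrarily Slow Estimation of the Sum of $\phi$-Mixing
Coefficients in One-Parameter Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao proved that the sum $\Phi$ of the $\phi$-mixing coefficients of a
stationary ergodic process can be estimated consistently from one
trajectory. We show that no convergence rate can be added to this theorem,
even in a smooth one-parameter model of $1$-dependent processes whose
parameter is estimable at rate $n^{-1/2}$. For mixing finite-alphabet hidden
Markov processes with letters emitted on transitions, we find the exact
threshold: $\Phi$ has a pointwise estimation rate with two hidden states and
has none with three. The sums of the $\alpha$- and $\beta$-mixing
coefficients have a rate for every finite number of states. We also
construct, for $0<a<b<1$, one analytic two-parameter hidden Markov model
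whose one-parameter sections realize every lower semicontinuous function
$[0,1]\to[a,b]$ as $\Phi$. Consequently, for each prescribed rate there is a
section on which every estimator misses that rate at almost every parameter
value.
\end{abstract}

\section{Introduction}

Let $X$ be a stationary process with mixing coefficients $\alpha(m)$,
$\beta(m)$ and $\phi(m)$; see Bradley~\cite{Bradley} for background.
Khaleghi and Lugosi~\cite{KL} estimated $\sum_m\alpha(m)$ and
$\sum_m\beta(m)$ consistently from one trajectory of an arbitrary real-valued
stationary ergodic process. They left the case of $\phi$ open, because its
definition conditions on events of arbitrarily small probability.
Yao~\cite[Theorem~2.1]{Yao} overcame this difficulty and gave a strongly
consistent estimator of
\[
  \Phi:=\sum_{m\geq1}\phi(m).
\]
As far as consistency is concerned, the three sums therefore behave alike.

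We ask whether Yao's theorem can be made quantitative. One does not expect a
rate over all ergodic processes. One would expect a rate in a smooth
parametric model with finitely many states, where the law can be learned at
parametric speed. This second expectation is false. We give an explicit
family with three hidden states, indexed by $\theta\in[1/2,1]$, in which
\[
  \Phi(\theta)=
  \begin{cases}
    \dfrac{10}{10+2^{1/s}+2^{-1/s}}-\dfrac15,
      &\theta=p/s\text{ in lowest terms, $s$ odd},\\[2ex]
    19/30,&\text{otherwise},
  \end{cases}
\]
and $\Phi$ cannot be estimated at any rate. No such example exists with two
hidden states. For $\alpha$ and $\beta$, none exists with any finite number
of states. Thus the difficulty identified by Khaleghi and Lugosi does
separate $\phi$ from $\alpha$ and $\beta$, at the level of rates. With a
larger but fixed number of states, $\theta\mapsto\Phi(\theta)$ can be any
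lower semicontinuous function with values in a compact subinterval of
$(0,1)$.

\paragraph{Central mechanism.}
In a hidden Markov model, $\phi(m)$ is the supremum of a convex function over
all posterior distributions of the hidden state. The probability of the word
that produces a posterior plays no role. With two states the posteriors lie
on a segment, and its endpoints are approached at a polynomial rate in the
word length. With three states they can lie on a conic, in positions
determined by the arithmetic of $\theta$. With more states, a long word can
specify an approximation to $\theta$ and look up a value stored in the digits
of one fixed constant. For $\alpha$ and $\beta$ the posteriors are averaged,
and an entropy bound controls the contribution of long words.

\paragraph{Relation to prior constructions.}
Several devices come from automata theory. Comparing block lengths through
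exponentially small probabilities is due to Freivalds~\cite{Freivalds}. The
hyperbolic-cosine form of this test, its use on blocks of doubling length,
and the use of a real transition probability as an infinite table appear in
Dimitrijevs and Yakary{\i}lmaz~\cite{DY}. Chistikov, Kiefer, Murawski and
Purser~\cite{CKMP} run an automaton beside a reference branch to prove that
suprema of likelihood ratios of labelled Markov chains cannot be approximated
by an algorithm. These works concern language recognition and computability.
We need the exact value of a mixing coefficient as a function of a real
parameter, and our lower bounds apply to all statistics, computable or not.

The category argument in Section~\ref{sec:three} is in the tradition of
Cover~\cite{Cover} and Dembo and Peres~\cite{DemboPeres}. The entropy
estimate in Section~\ref{sec:upper} is standard; compare
Birch~\cite{Birch} and Sharan et al.~\cite{Sharan}. That a hidden Markov law
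is determined by a marginal of finite length goes back to Blackwell and
Koopmans~\cite{BK}.

\section{Definitions and main theorems}

For $\sigma$-fields $\cA,\cB$, with $A\in\cA$ and $B\in\cB$, put
\begin{gather*}
  \alpha(\cA,\cB):=\sup_{A,B}|\Pp(A\cap B)-\Pp(A)\Pp(B)|,\qquad
  \phi(\cA,\cB):=\sup_{\Pp(A)>0,\,B}|\Pp(B\mid A)-\Pp(B)|.
\end{gather*}
Let $\beta(\cA,\cB)$ be the total variation distance between the joint law on
$\cA\otimes\cB$ and the product of its marginals. Write
$X_i^j:=(X_i,\ldots,X_j)$. For $\kappa\in\{\alpha,\beta,\phi\}$ set
\[
  \kappa(m):=\kappa\bigl(\sigma(X_{-\infty}^0),\sigma(X_m^\infty)\bigr),
  \qquad
  \Sigma_\kappa:=\sum_{m\geq1}\kappa(m),\qquad \Phi:=\Sigma_\phi .
\]
This is the lag convention of~\cite[Theorem~2.1 and Remark~2.3]{Yao}.

A \emph{representation with $d$ states} consists of a finite alphabet
$\A\subset\mathbb R$ and nonnegative $d\times d$ matrices $(M_x)_{x\in\A}$
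such that $P:=\sum_xM_x$ is stochastic, irreducible and aperiodic. Let $\pi$
be the stationary row vector of $P$. The representation defines a stationary
Markov chain $(S_t,X_t)_{t\in\mathbb Z}$ which, from $S_{t-1}=i$, moves to
$(S_t,X_t)=(j,x)$ with probability $M_x(i,j)$. Only $X$ is observed. For a
word $w=x_1\cdots x_n$,
\[
  \Pp(X_1^n=w)=\pi M_w\1,\qquad M_w:=M_{x_1}\cdots M_{x_n}.
\]
Let $\cH_d$ be the class of laws of $X$ having a representation with at most
$d$ states, and let $\cH:=\bigcup_d\cH_d$. These processes are ergodic and
have exponentially decaying $\phi$-coefficients.

A function on a compact box is \emph{regular} if it is real-analytic and is
either identically zero or everywhere positive. A \emph{regular family} is a
family of representations, with a common state space and alphabet, whose
entries are regular functions of the parameter and for which $P=\1\pi$ with a
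fixed $\pi$. In a regular family the hidden states are i.i.d.\ and $X$ is
$1$-dependent. We call a parameter $\theta$ \emph{root-$n$ estimable} if some
statistics $\widehat\theta_n(X_1^n)$ satisfy
$\E(\widehat\theta_n-\theta)^2\leq C/n$ throughout the family.

A functional $F$ \emph{admits a rate} on a class of laws if there are
positive numbers $r_n\to0$ and statistics $T_n=T_n(X_1^n)$ such that
$(T_n-F)/r_n$ is bounded in probability under each law in the class. No
uniformity over the class is required.

\begin{theorem}[Exact threshold for a rate]\label{thm:threshold}
The sum $\Phi$ admits a rate on $\cH_d$ if and only if $d\leq2$. The sums
$\Sigma_\alpha$ and $\Sigma_\beta$ admit a rate on all of $\cH$. In the
positive cases, statistics that use neither $d$ nor the alphabet have error
$O(\sqrt{\log\log n/\log n})$ almost surely, with a constant depending on the
law.
\end{theorem}

The negative part follows from one example.

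\begin{theorem}[Three hidden states]\label{thm:three}
There is a regular family $(\Pp_\theta)_{\theta\in[1/2,1]}$ with three states
and six letters in which $\theta$ is root-$n$ estimable and
\begin{equation}\label{eq:thomae}
  \Phi(\theta)=\frac{10}{10+2^{\delta(\theta)}+2^{-\delta(\theta)}}-\frac15 .
\end{equation}
Here $\delta(\theta)=1/s$ if $\theta=p/s$ in lowest terms with $s$ odd, and
$\delta(\theta)=0$ otherwise. If $r_n\to0$ is positive and $T_n\to\Phi(\theta)$
in probability for every $\theta$, then
\begin{equation}\label{eq:miss}
  \limsup_{n\to\infty}\Pp_\theta\bigl(|T_n-\Phi(\theta)|>r_n\bigr)=1
\end{equation}
for a residual set of $\theta$.
\end{theorem}

In this example $\Phi$ is constant outside a countable set. The next theorem
shows that far worse behavior is possible.

\begin{theorem}[A universal family]\label{thm:universal}
Let $0<a<b<1$. There is a regular family
$(\Pp_{\theta,\xi})_{(\theta,\xi)\in[0,1]^2}$ with $2595$ states and $11$
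letters, in which $\theta$ is root-$n$ estimable, with the following
property. For every lower semicontinuous $f:[0,1]\to[a,b]$ there is
$\xi\in[0,1]$ such that
\[
  \Phi(\theta,\xi)=f(\theta)\qquad\text{for all }\theta\in[0,1].
\]
\end{theorem}

\begin{corollary}[Failure on large parameter sets]\label{cor:slow}
Consider the family of Theorem~\ref{thm:universal}. In each statement, $\xi$
is fixed and known, and we omit it from the notation.
\begin{enumerate}
\item[(i)] For every positive sequence $r_n\to0$ there is $\xi$ such that
\[
  \sup_{T_n}\int_0^1
  \Pp_\theta\bigl(|T_n-\Phi(\theta)|\leq r_n\bigr)\,d\theta\longrightarrow0 .
\]
In particular, every sequence of statistics satisfies \eqref{eq:miss} for
Lebesgue-almost every $\theta$.
\item[(ii)] For every $\eta>0$ there is $\xi$ such that $\Phi(\theta)=a$
outside a set of measure less than $\eta$, and the following holds for all
$n$ and all $\lambda\in(0,1)$. If a statistic $U_n$ satisfies
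$\Pp_\theta(U_n\geq\Phi(\theta))\geq\lambda$ for every $\theta$, then
$\Pp_\theta(U_n\geq b)\geq\lambda$ for every $\theta$.
\end{enumerate}
\end{corollary}

\begin{remark}[Sharpness]
Along a continuous family of representations, $\Phi$ is lower
semicontinuous: each $\phi(m)$ is a supremum of the lower semicontinuous
functions $|\Pp(B\mid A)-\Pp(B)|\1\{\Pp(A)>0\}$ over finite-dimensional
events. In a regular family, Lemma~\ref{lem:filter} below also gives
$\Phi\leq1-\min_i\pi_i$. Hence a positive function on $[0,1]$ equals $\Phi$
along some regular family \emph{if and only if} it is lower semicontinuous
and has supremum less than one.

In Corollary~\ref{cor:slow}(i), $\xi$ must depend on $(r_n)$. For fixed
$\xi$, Yao's estimator converges almost surely under the joint law
$\Pp_\theta(dx)\,d\theta$. By Egorov's theorem it then does so at some
deterministic rate.
\end{remark}

\paragraph{Related work and exact scope.}
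Arbitrarily slow convergence is classical for infinite-dimensional classes,
such as densities~\cite{Devroye}, distributions on a countable
alphabet~\cite{AK}, and ergodic sources~\cite{Shields}.
Donoho~\cite{Donoho} showed that semicontinuous functionals of a density may
allow only one-sided confidence bounds; Corollary~\ref{cor:slow}(ii) is a
one-parameter instance of that phenomenon.

For observed Markov chains, Hsu et al.~\cite{Hsu} give rates for the mixing
time in the finite reversible case, and Gr\"unew\"alder and
Khaleghi~\cite{GK} give rates for $\beta(m)$. Judd and Esposito~\cite{JE}
prove lower bounds for the average mixing time. Their sample-size bounds are
polynomial in the accuracy, the number of states and the mixing time. In our
examples the state space is fixed and the hidden chain mixes in one step.
McDonald, Shalizi and Schervish~\cite{MSS} note that a rate for their
estimator of $\beta(m)$ would require control of the finite-block
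approximation error. Proposition~\ref{prop:bias} provides such control on
$\cH$. We know of no earlier result showing that a mixing coefficient has no
estimation rate in a smooth finite-dimensional model.

Our count of states refers to letters emitted on transitions. A model with
$d$ states and letters emitted from states is a special case. Conversely, a
law in $\cH_d$ has a model of that kind with at most $d^2$ states. We do not
determine the threshold under that second convention, and we do not claim
that the positive rate in Theorem~\ref{thm:threshold} is optimal.

\section{Reduction to posterior distributions}

For a probability vector $q$, let $\mu_q$ be the law of $X_1^\infty$ when
$S_0\sim q$. Extend $q\mapsto\mu_q$ linearly to all row vectors, and put
$\mu:=\mu_\pi$. For a signed measure or vector of total mass zero, write
$\|\nu\|:=\sup_B|\nu(B)|$. Then $\|\mu_q-\mu_{q'}\|\leq\|q-q'\|$ for
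probability vectors $q,q'$. If the word $w$ has positive probability, the
posterior distribution of the state after $w$ is
\[
  \pi_w:=\frac{\pi M_w}{\pi M_w\1}.
\]
The empty word has posterior $\pi$. Whenever $\pi_w$ appears, $w$ is assumed
to have positive probability.

\begin{lemma}\label{lem:filter}
For every $m\geq1$,
\[
  \phi(m)=\sup_w\bigl\|\mu_{(\pi_w-\pi)P^{m-1}}\bigr\|.
\]
In particular, if $P=\1\pi$, then $\Phi=\phi(1)=\sup_w\|\mu_{\pi_w}-\mu\|$.
\end{lemma}

\begin{proof}
Call the supremum $s$. Given that the past ends with $w$, the law of
$X_m^\infty$ is $\mu_{\pi_wP^{m-1}}$. Hence $\phi(m)\geq s$. Summing over
words of a common length gives
$|\Pp(A\cap B)-\Pp(A)\Pp(B)|\leq s\,\Pp(A)$ for $B\in\sigma(X_m^\infty)$ and
$A$ depending on finitely many past coordinates. Every past event can be
approximated in probability by such events, so $\phi(m)\leq s$. If
$P=\1\pi$, then $(\pi_w-\pi)P=0$.
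\end{proof}

\section{The lower bound with three hidden states}\label{sec:three}

Take the states $-1,0,1$, in this order, and $\pi=(2/5,1/5,2/5)$. The letters
are $\sa,\sbb,\scc,\se_{-1},\se_0,\se_1$. For $\theta\in[1/2,1]$ put
\[
  M_\sa=\tfrac1{40}\diag(4^{-\theta},1,4^{\theta}),\qquad
  M_\sbb=\tfrac1{40}\diag(4,1,4^{-1}),\qquad
  M_\scc=\frac1{100}
  \begin{pmatrix}0&0&0\\ 1/2&10&2\\ 0&0&0\end{pmatrix}.
\]
The matrix $R:=\1\pi-M_\sa-M_\sbb-M_\scc$ satisfies
\begin{equation}\label{eq:R}
  \pi_j/4\leq R(i,j)\leq\pi_j .
\end{equation}
Indeed, $R(0,0)=1/20$, and every entry in the outer columns is at least
$2/5-1/8$. Let $M_{\se_i}$ agree with $R$ in row $i$ and vanish in the other
rows. This defines a regular family.

\begin{proposition}\label{prop:thomae}
Formula \eqref{eq:thomae} holds for this family.
\end{proposition}

\begin{proof}
The letters $\sa$ and $\sbb$ do not change the state. Every other letter
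identifies the state from which it was emitted. Almost surely one of those
other letters occurs, so $X_1^\infty$ determines $S_0$. Consequently
\[
  \|\mu_q-\mu\|=\|q-\pi\|=\max_i|q_i-\pi_i|,
\]
where the second equality holds because there are three states. We always
have $|q_{\pm1}-\pi_{\pm1}|\leq3/5$ and $\pi_0-q_0\leq1/5$. It remains to
examine $q_0-\pi_0$.

Write $w=w'w''$, where $w''$ is the longest suffix in $\{\sa,\sbb\}^*$.
Suppose that $w''$ contains $u$ letters $\sa$ and $v$ letters $\sbb$, and put
$y=u\theta-v$ and $q=\pi_{w'}$. Then $\pi_w$ is proportional to
\[
  (q_{-1}4^{-y},\;q_0,\;q_14^{y}).
\]
If $w'$ is empty or ends with some $\se_i$, then \eqref{eq:R} gives
$q_{\pm1}\geq q_0/2$. Since $4^y+4^{-y}\geq2$, it follows that
$\pi_w(0)\leq1/2$. If $w'$ ends with $\scc$, then $q$ is proportional to
$(1/2,10,2)$, and
\[
  \pi_w(0)=\frac{10}{10+2^{2y+1}+2^{-(2y+1)}} .
\]
All pairs $u,v\geq0$ occur in this case. The pair $u=v=0$ already gives
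$\pi_w(0)-\pi_0=3/5$. Lemma~\ref{lem:filter} therefore yields
\eqref{eq:thomae} with $\delta(\theta)$ replaced by
\[
  \inf_{u,v\geq0}|2u\theta-2v+1|
  =2\inf_{u\geq0}\dist(u\theta+\tfrac12,\mathbb Z).
\]
The multiples of an irrational $\theta$ are dense modulo one. The multiples
of a reduced fraction $p/s$ run through $s^{-1}\mathbb Z$ modulo one. Hence
the last expression equals $\delta(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The probability $\Pp_\theta(X_1=\sa)=(4^\theta+4^{-\theta})/100+1/200$ has
derivative bounded away from zero on $[1/2,1]$. By $1$-dependence, the
frequency of $\sa$ has variance at most $3/(4n)$. Clipping this frequency to
the range of the function and inverting gives a root-$n$ estimator of
$\theta$.

For $N\geq1$ let
\[
  O_N:=\bigl\{\theta:\ \Pp_\theta(|T_n-19/30|>r_n)>1-1/N
  \text{ for some }n\geq N\bigr\}.
\]
This set is open, since the probability of each word is continuous in
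$\theta$. At a fraction with odd denominator, $T_n$ converges in probability
to $\Phi(\theta)<19/30$. So $O_N$ contains all such fractions and is dense.
The irrational points of $\bigcap_NO_N$ form a residual set. At each of them
$\Phi(\theta)=19/30$, and \eqref{eq:miss} holds.
\end{proof}

\section{Matrix representation of semicontinuous functions}

Let $\Gamma$ be a finite alphabet, and let $|w|_x$ count the occurrences of
$x$ in $w$. A \emph{weight of dimension $s$} is a function
\[
  D(w)=uN_wv,\qquad w\in\Gamma^*,
\]
where $u$ is a row vector, $v$ is a column vector, the $N_x$ are $s\times s$
matrices, and all entries are regular functions of
$(\theta,\xi)\in[0,1]^2$. Direct sums and Kronecker products show that sums
and products of weights are weights; the dimensions add and multiply,
respectively. If the coefficients $c_0,c_x$ are analytic, then
$\exp(c_0+\sum_xc_x|w|_x)$ is a weight of dimension one.

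Fix $K>1$. Choose $\lambda>0$ with $\cosh(\lambda/4)=K$, and put
$\ch(x):=\cosh(\lambda x)$. Thus $\ch\geq1$, the function $\ch$ maps
$[0,1/4]$ onto $[1,K]$, and $\ch(x)\geq K$ at every nonzero integer.

\subsection{A doubling test}

\begin{lemma}\label{lem:doubling}
There is a weight $L\geq1$ of dimension $6$ on $\{\sa,\sbb\}^*$ such that
$L(w)<K$ implies $|w|_\sa+1=2^{|w|_\sbb+1}$. For each $h\geq0$, some word has
$|w|_\sbb=h$ and $L(w)=1$.
\end{lemma}

\begin{proof}
For $w=\sa^{n_0}\sbb\sa^{n_1}\cdots\sbb\sa^{n_h}$ put
\[
  L(w):=\ch(n_0-1)\prod_{i=1}^h\ch(n_i-2n_{i-1}).
\]
This equals one if $n_i=2^i$ for all $i$, and is at least $K$ otherwise. The
two stated properties follow. Expanding each factor gives
\[
  L(w)=2^{-h-1}\sum_{\sigma_0,\ldots,\sigma_h=\pm1}
  e^{-\lambda\sigma_0}\prod_{i=0}^h
  e^{\lambda(\sigma_i-2\sigma_{i+1})n_i},\qquad\sigma_{h+1}:=0.
\]
Index coordinates by $(\sigma,\tau)\in\{-1,1\}\times\{-1,0,1\}$. The last
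sum is $uN_wv$, where $N_\sa$ is diagonal with entries
$e^{\lambda(\sigma-2\tau)}$ and
\[
  u(\sigma,\tau)=\tfrac12e^{-\lambda\sigma},\qquad
  N_\sbb\bigl((\sigma,\tau),(\sigma',\tau')\bigr)=\tfrac12\1\{\sigma'=\tau\},
  \qquad v(\sigma,\tau)=\1\{\tau=0\}.\qedhere
\]
\end{proof}

\subsection{A universal weight}

\begin{proposition}\label{prop:weight}
There is a weight $D_{\theta,\xi}$ of dimension $2592$ on an alphabet
$\Gamma$ of seven letters with the following property. For every upper
semicontinuous $g:[0,1]\to[1,K]$ there is $\xi\in[0,1]$ such that
\[
  \inf_{w\in\Gamma^*}D_{\theta,\xi}(w)=g(\theta)
  \qquad\text{for all }\theta\in[0,1].
\]
\end{proposition}

\begin{proof}
Let $\Gamma=\{\sa_1,\sbb_1,\sa_2,\sbb_2,\sa_3,\sbb_3,\scc\}$. Let $L_i(w)$ be
the weight of Lemma~\ref{lem:doubling} applied to the subword formed by the
letters $\sa_i,\sbb_i$; the other letters act by identity matrices. Put
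\[
  A_i:=|w|_{\sa_i}+1,\qquad B_i:=|w|_{\sbb_i}+1,\qquad
  Y:=B_2-(2+\theta)A_1,
\]
and define
\begin{equation}\label{eq:D}
  D_{\theta,\xi}(w):=L_1L_2L_3\cdot\ch(B_3-A_2)\cdot
  \bigl(1+Ke^{Y-B_1}+Ke^{-Y-B_1}\bigr)\cdot\ch(\xi A_3-|w|_\scc).
\end{equation}
This is a weight of dimension $6^3\cdot2\cdot3\cdot2=2592$. It does not
depend on $g$, and each of its factors is at least one.

\emph{Choice of $\xi$.} For an integer $t\geq1$ let
\[
  I_t:=\{\theta\in[0,1]:|t-2^k(2+\theta)|<k\text{ for some integer }k\geq1\}.
\]
Put $g_t:=\sup_{I_t}g$, with $g_t:=K$ if $I_t$ is empty. Choose
$x_t\in[0,1/4]$ with $\ch(x_t)=g_t$, and let $Q_t:=2^{2^t}$. We construct
integers $p_t\geq0$ such that the intervals
\[
  J_t:=\Bigl[\frac{p_t+x_t}{Q_t},\ \frac{p_t+x_t+2/Q_t}{Q_t}\Bigr]
\]
are nested. Since $x_t+2/Q_t\leq3/4$, the interval $J_t$ is contained in
$[p_t/Q_t,(p_t+1)/Q_t]$. Start with $p_1=0$. The length of $J_t$ is
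$2/Q_{t+1}$, so $J_t$ contains an interval $[p/Q_{t+1},(p+1)/Q_{t+1}]$ with
$p$ a nonnegative integer. Take $p_{t+1}=p$. The common point $\xi$ of these
intervals satisfies
\begin{equation}\label{eq:xi}
  x_t\leq Q_t\xi-p_t\leq x_t+2/Q_t,\qquad
  \dist(Q_t\xi,\mathbb Z)\geq x_t\qquad(t\geq1).
\end{equation}

\emph{Every word has weight at least $g(\theta)$.} Since $g\leq K$, we may
assume that $D_{\theta,\xi}(w)<K$. Then every factor in \eqref{eq:D} is less
than $K$, which forces
\[
  A_i=2^{B_i}\quad(i=1,2,3),\qquad B_3=A_2,\qquad |Y|<B_1 .
\]
With $t:=B_2$, these relations give $A_3=Q_t$ and $\theta\in I_t$. By
\eqref{eq:xi}, the last factor is at least $\ch(x_t)=g_t\geq g(\theta)$.

\emph{The bound is approached.} Fix $\theta$ and $k\geq1$, and let
$t=t(k):=\lfloor2^k(2+\theta)\rfloor$. Lemma~\ref{lem:doubling} provides a
word $w_k$ with
\[
  L_1=L_2=L_3=1,\qquad(B_1,B_2,B_3)=(k,t,2^t),\qquad|w_k|_\scc=p_t .
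\]
For this word $|Y|<1$, so $\theta\in I_t$ and
\begin{equation}\label{eq:honest}
  D_{\theta,\xi}(w_k)\leq(1+2Ke^{1-k})\ch(x_t+2/Q_t).
\end{equation}
Suppose that $\theta'\in I_t$, with $k'$ as the integer in the definition.
Then
\[
  2^{k'+1}-k'<t<3\cdot2^{k'}+k',\qquad 2^{k+1}\leq t\leq3\cdot2^k .
\]
If $k'\geq k+1$, then $2^{k'+1}-k'\geq2^{k+2}-k-1\geq3\cdot2^k$. If
$k'\leq k-1$, then $3\cdot2^{k'}+k'\leq3\cdot2^{k-1}+k-1\leq2^{k+1}$. Both
are impossible, so $k'=k$ and $|\theta'-\theta|<(k+1)2^{-k}$. Upper
semicontinuity now gives $g_{t(k)}\to g(\theta)$ as $k\to\infty$. As $\ch$ is
uniformly continuous on $[0,1]$, the right side of \eqref{eq:honest} tends to
$g(\theta)$.
\end{proof}

\section{Construction of the universal family}

Fix $0<a<b<1$ and put
\[
  \gamma:=\frac{\min\{a,1-b\}}4,\qquad
  c:=\frac1{b+\gamma}-1,\qquad
  K:=\frac1c\Bigl(\frac1{a+\gamma}-1\Bigr).
\]
Then $c>0$ and $K>1$. Let $D(w)=uN_wv$ be the weight of
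Proposition~\ref{prop:weight}, and let $I$ index its coordinates.

The state space is $I\cup\{\sr,\sy,\sn\}$. Put $\pi_\sy=\gamma$ and
$\pi_i=\gamma/|I|$ for $i\in I$. Choose $\pi_\sr\in(0,\gamma]$ so small that
\begin{equation}\label{eq:pir}
  (1-\gamma)\pi_i\geq\pi_\sr u_i\qquad(i\in I)
\end{equation}
for all parameter values. Give the remaining mass to $\sn$, so that
$\pi_\sn\geq1-3\gamma\geq1-a$.

The alphabet is $\Gamma\cup\{\vdash,\dashv,0,1\}$. Let
$s:=(1+\theta)/(1+\sum_iu_i)$. For $i,j\in I$ and $x\in\Gamma$ set
\begin{align*}
  M_\vdash(\sn,i)&=\varepsilon su_i,&M_\vdash(\sn,\sr)&=\varepsilon s,\\
  M_x(i,j)&=\varepsilon N_x(i,j),&M_x(\sr,\sr)&=\varepsilon,\\
  M_\dashv(i,\sn)&=\varepsilon cv_i,&M_\dashv(\sr,\sy)&=\varepsilon .
\end{align*}
Let row $\sy$ of $M_1$ be $\pi$. All other entries of these matrices are
zero. Finally, put $M_0:=\1\pi-\sum_{x\neq0}M_x$. Row $\sy$ of $M_0$
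vanishes. By compactness we can fix $\varepsilon>0$ such that, for all
parameter values and all states $i\neq\sy$ and $j$,
\begin{equation}\label{eq:M0}
  (1-\gamma)\pi_j\leq M_0(i,j)\leq\pi_j .
\end{equation}
This is a regular family with $2595$ states and $11$ letters.

Write $\Delta(q):=\|\mu_q-\mu\|$, a convex continuous function of the
probability vector $q$. For $0\leq p\leq1$, let $q^p$ give mass $p$ to $\sy$
and mass $1-p$ to $\sn$.

\begin{lemma}\label{lem:Delta}
For every probability vector $q$ we have
$\Delta(q)\leq|q_\sy-\gamma|+\gamma$. If $p\geq a$, then
$\Delta(q^p)=p-\gamma$.
\end{lemma}

\begin{proof}
Let $\nu_x$ be the law obtained by placing the letter $x$ in front of a
sequence with law $\mu$. From state $\sy$ the future has law $\nu_1$. From
any other state its law dominates $(1-\gamma)\nu_0$, by \eqref{eq:M0}. Thus
\[
  \mu_q=(1-\gamma)\bigl(q_\sy\nu_1+(1-q_\sy)\nu_0\bigr)+\gamma\nu'
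\]
for some probability measure $\nu'$. Subtracting the same identity for
$q=\pi$ proves the first assertion.

If $p\geq a$, then $1-p\leq\pi_\sn$, so $q^p$ exceeds $\pi$ only at $\sy$.
Hence $\Delta(q^p)\leq\|q^p-\pi\|=p-\gamma$. The event $\{X_1=1\}$ gives
equality.
\end{proof}

\begin{proposition}\label{prop:embed}
If $g:=\inf_wD_{\theta,\xi}(w)$ lies in $[1,K]$, then
\[
  \Phi(\theta,\xi)=\frac1{1+cg}-\gamma .
\]
\end{proposition}

\begin{proof}
Put $p^*:=1/(1+cg)\in[a+\gamma,b+\gamma]$. By Lemma~\ref{lem:filter}, we must
show that $\sup_w\Delta(\pi_w)=p^*-\gamma$.

Suppose first that $w$ does not end with $\dashv$. If it ends with a letter
of $\Gamma\cup\{\vdash\}$, then $\pi_w(\sy)=0$. If it is empty or ends with
$1$, then $\pi_w=\pi$. If it ends with $0$, then \eqref{eq:M0} gives
$\pi_w(\sy)\leq\gamma/(1-\gamma)\leq2\gamma$. In each case
Lemma~\ref{lem:Delta} gives $\Delta(\pi_w)\leq2\gamma\leq p^*-\gamma$.

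Now let $w=w'w''\!\dashv$, with $w''\in\Gamma^*$ as long as possible. Put
$q=\pi_{w'}$ and let $q_I$ be its restriction to $I$. Then $\pi_w=q^p$ with
\[
  p=\frac{q_\sr}{q_\sr+c\,q_IN_{w''}v}.
\]
The word $w'$ cannot end with $\dashv$, because $q$ would vanish on
$I\cup\{\sr\}$ and $w$ would have probability zero. If $w'$ ends with
$\vdash$, then $q_\sr>0$ and $q_I=q_\sr u$. In the remaining cases $w'$ is
empty or ends with $0$ or $1$. Then $q_\sr>0$, and \eqref{eq:pir} and
\eqref{eq:M0} give $q_I\geq q_\sr u$ coordinatewise. Therefore
\begin{equation}\label{eq:p}
  p\leq\frac1{1+cD(w'')}\leq p^* .
\end{equation}
By convexity and Lemma~\ref{lem:Delta},
\[
  \Delta(q^p)\leq\max\{\Delta(q^0),\Delta(q^{p^*})\}=p^*-\gamma .
\]

Finally, every word $\vdash\!w''\!\dashv$ with $w''\in\Gamma^*$ has positive
probability and gives equality in the first inequality of \eqref{eq:p}.
Letting $D(w'')\to g$ shows that the supremum is
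$\Delta(q^{p^*})=p^*-\gamma$.
\end{proof}

\section{Upper control by finite blocks}\label{sec:upper}

Fix a representation with $d$ states. The constants $C<\infty$ and
$\rho\in(0,1)$ may depend on it, and $C$ may change from line to line. For
$1\leq j,k\leq\infty$ put
\[
  \kappa_{j,k}(m):=
  \kappa\bigl(\sigma(X_{-j+1}^0),\sigma(X_m^{m+k-1})\bigr).
\]

Let $V:=\{\mu_q:q\1=0\}$, a finite-dimensional space of signed measures. The
left shift acts on it by $\tau\mu_q=\mu_{qP}$. The powers of $P$ tend to zero
exponentially on $\{q:q\1=0\}$. Using a linear right inverse of
$q\mapsto\mu_q$, we obtain
\begin{equation}\label{eq:contract}
  \|\tau^{m-1}\nu\|\leq C\rho^m\|\nu\|\qquad(\nu\in V).
\end{equation}
Let $\|\nu\|_{[k]}$ be the supremum of $|\nu(B)|$ over events depending on
the first $k$ coordinates. The subspaces $\{\nu\in V:\|\nu\|_{[k]}=0\}$
decrease to $\{0\}$, so one of them is trivial. Hence for some $l$,
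\begin{equation}\label{eq:norms}
  \|\nu\|\leq C\|\nu\|_{[l]}\qquad(\nu\in V).
\end{equation}
The time reversal of $X$ also belongs to $\cH_d$, with matrices
$\widetilde M_x(i,j)=\pi_jM_x(j,i)/\pi_i$. We take $\rho$ large enough to
serve both processes.

\begin{lemma}[Average effect of the remote past]\label{lem:entropy}
Let $\Lambda_j$ be the conditional law of $X_1^\infty$ given $X_{-j+1}^0$,
for $j\leq\infty$. Then $\E\|\Lambda_\infty-\Lambda_j\|\leq Cj^{-1/2}$.
\end{lemma}

\begin{proof}
The entropies $h_i:=H(X_1\mid X_{-i+1}^0)$, with $h_0=H(X_1)$, decrease to
$h:=H(X_1\mid X_{-\infty}^0)$. The past and future are conditionally
independent given $S_0$, so
\[
  \sum_{i=0}^{j-1}(h_i-h)=I(X_1^j;X_{-\infty}^0)\leq H(S_0)\leq\log d .
\]
Thus $h_j-h\leq(\log d)/j$. On the first $l$ coordinates, the expected
relative entropy of $\Lambda_\infty$ with respect to $\Lambda_j$ equals
\[
  \sum_{i=j}^{j+l-1}(h_i-h)\leq\frac{l\log d}{j}.
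\]
Each $\Lambda_j$ has the form $\mu_q$, with $q$ the conditional law of $S_0$.
So $\Lambda_\infty-\Lambda_j\in V$. The result follows from the inequalities
of Pinsker and Jensen together with \eqref{eq:norms}.
\end{proof}

For $\phi$ we need a bound that holds for every past. This is the only step
that uses $d=2$.

\begin{lemma}[Two-state posteriors]\label{lem:two}
If $d=2$, every $\pi_w$ is within distance $C/k$ of the convex hull of
$\{\pi_{w'}:|w'|=k\}$.
\end{lemma}

\begin{proof}
Identify a probability vector with its first coordinate, and let
$p_0\in(0,1)$ correspond to $\pi$. Discard the letters with $M_x=0$. If $M_x$
is invertible, it has no zero row. The update $q\mapsto qM_x/(qM_x\1)$ is
then a strictly monotone fractional-linear map $g_x:[0,1]\to[0,1]$ with
positive denominator. If $M_x$ has rank one, the update is constant wherever
it is defined, and we let $g_x$ be that constant map. Put
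$g_{x_1\cdots x_n}:=g_{x_n}\circ\cdots\circ g_{x_1}$.

Every posterior has the form $g_w(p_0)$. Conversely, every $g_w(p_0)$ is the
posterior of a suffix of $w$ of positive probability. To see this, start the
suffix at the last letter of rank one, or take all of $w$ if there is no such
letter. The posterior of a word of length at most $k$ is a convex combination
of the posteriors of its left extensions of length $k$. It therefore suffices
to find an interval $J$ that contains every $g_w(p_0)$, and whose endpoints
are within $C/k$ of points $g_w(p_0)$ with $|w|\leq k$.

Let $\cG$ be the finite set of nondecreasing maps $g_w$ with $|w|\leq2$,
other than the identity. For $g\in\cG$, the difference $g(p)-p$ is a nonzero
polynomial $G(p)$ of degree at most two divided by a positive affine
function. Moreover $G(0)\geq0\geq G(1)$. These conditions rule out two roots
in $(0,1)$, counted with multiplicity. They also rule out a sign change from
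negative to positive in $(0,1)$, which would force roots at $0$ and $1$ as
well. Hence $G$ has a root $z_g\in[0,1]$ with $G>0$ on $(0,z_g)$ and $G<0$ on
$(z_g,1)$. By monotonicity, $g(p)$ lies between $p$ and $z_g$ for every
$p\in[0,1]$.

On the closed interval between $p_0$ and $z_g$, the only root of $G$ is
$z_g$. There $|g(p)-p|\geq c|p-z_g|^2$ for some $c>0$. The distances
$e_j:=|g^j(p_0)-z_g|$ thus satisfy $e_{j+1}\leq e_j-ce_j^2$, and so
\begin{equation}\label{eq:parabolic}
  |g^j(p_0)-z_g|\leq C/j .
\end{equation}

Let $J_0$ be the smallest interval containing $p_0$ and all the $z_g$. Every
subinterval of $[0,1]$ containing $J_0$ is invariant under $\cG$. Let $J$ be
the smallest interval containing $J_0$ and all $g_y(J_0)$ with $g_y$ strictly
decreasing. Each nondecreasing $g_x$ maps $J$ into itself. If $g_x$ and $g_y$
are strictly decreasing, then $g_x(J_0)\subseteq J$ and
$g_x(g_y(J_0))\subseteq J_0$. Monotonicity gives $g_x(J)\subseteq J$ in this
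case too. So $J$ contains every $g_w(p_0)$.

Each endpoint of $J$ is $p_0$, some $z_g$, or the image of one of these
points under some $g_y$. The maps $g_y$ are Lipschitz. Applying
\eqref{eq:parabolic} with $j=\lfloor(k-1)/2\rfloor$ completes the proof for
$k\geq3$, and smaller $k$ are covered by enlarging $C$.
\end{proof}

\begin{proposition}[Finite-block error]\label{prop:bias}
Suppose that $\kappa\in\{\alpha,\beta\}$, or that $\kappa=\phi$ and $d\leq2$.
Then for all $m,k\geq1$,
\[
  0\leq\kappa(m)-\kappa_{k,k}(m)\leq C\rho^mk^{-1/2}.
\]
\end{proposition}

\begin{proof}
The left inequality is monotonicity in the $\sigma$-fields. We have the usual
formulas
\[
  \beta_{j,k}(m)=\E\|\tau^{m-1}(\Lambda_j-\mu)\|_{[k]},\qquad
  \alpha_{j,k}(m)=\tfrac12\sup_B\E\bigl|\tau^{m-1}(\Lambda_j-\mu)(B)\bigr|,
\]
where $B$ depends on the first $k$ coordinates. For
$\kappa\in\{\alpha,\beta\}$, Lemma~\ref{lem:entropy} and \eqref{eq:contract}
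give $\kappa_{\infty,k}(m)-\kappa_{j,k}(m)\leq C\rho^mj^{-1/2}$ for all
$k\leq\infty$. Both coefficients are symmetric in their two $\sigma$-fields.
The same bound for the reversed process therefore controls truncation of the
future. This proves the claim for $\alpha$ and $\beta$.

For $\phi$, the case $d=1$ is trivial. Put $\nu_w:=\mu_{\pi_w}-\mu$, so that
\[
  \phi_{j,k}(m)=\max_{|w|=j}\|\tau^{m-1}\nu_w\|_{[k]}\qquad(j<\infty).
\]
The function $q\mapsto\|\tau^{m-1}(\mu_q-\mu)\|$ is convex and
$C\rho^m$-Lipschitz. Lemmas~\ref{lem:filter} and~\ref{lem:two} give
\begin{equation}\label{eq:pastphi}
  \phi(m)-\phi_{k,\infty}(m)\leq C\rho^m/k .
\end{equation}

To truncate the future, let $W\subseteq V$ be the span of the $\nu_w$. It is
$\tau$-invariant, because $\tau\nu_w$ is a convex combination of the
$\nu_{wx}$. Each $\nu\in W$ has a density $f_\nu$ with respect to $\mu$. If
$A_w$ is the event that the past ends with $w$, then
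$f_{\nu_w}=\Pp(A_w\mid X_1^\infty)/\Pp(A_w)-1$. Lemma~\ref{lem:entropy} for
the reversed process gives
\[
  \E\bigl|f_{\nu_w}-\E[f_{\nu_w}\mid X_1^k]\bigr|
  \leq\frac{C}{\Pp(A_w)\sqrt k}.
\]
Apply this to a fixed finite basis of $W$ chosen among the $\nu_w$. By
linearity and equivalence of norms, every $\nu\in W$ satisfies
\[
  \|\nu\|-\|\nu\|_{[k]}
  \leq\tfrac12\E\bigl|f_\nu-\E[f_\nu\mid X_1^k]\bigr|
  \leq C\|\nu\|k^{-1/2}.
\]
Taking $\nu=\tau^{m-1}\nu_w$ and using \eqref{eq:contract}, we get
$\phi_{k,\infty}(m)-\phi_{k,k}(m)\leq C\rho^mk^{-1/2}$. Adding
\eqref{eq:pastphi} finishes the proof.
\end{proof}

\section{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose that $\Phi$ admitted a rate $r_n$ on $\cH_3$. The corresponding
statistics would be consistent and would satisfy
$\Pp(|T_n-\Phi|>\sqrt{r_n})\to0$ under each law. This contradicts
Theorem~\ref{thm:three}. Since $\cH_3\subseteq\cH_d$ for $d\geq3$, the
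negative assertion follows.

For the positive assertions, let $n\geq16$, let $N$ be the largest power of
two not exceeding $n$, and put $k:=\lfloor\log N/\log\log N\rfloor$. For
$1\leq m\leq k$, let $\widehat R_m$ be the empirical law of the pairs
\[
  \bigl(X_{t-k+1}^t,\;X_{t+m}^{t+m+k-1}\bigr),\qquad k\leq t\leq N-2k,
\]
and let $R_m$ be their common law. Write $\kappa(R)$ for the coefficient
between the two coordinates under a law $R$, so that
$\kappa(R_m)=\kappa_{k,k}(m)$. Define
\[
  T_n:=\sum_{m=1}^k\kappa(\widehat R_m),
\]
with $T_n:=0$ for $n<16$.

By Lemma~\ref{lem:filter} and \eqref{eq:contract},
$\kappa(m)\leq\phi(m)\leq C\rho^m$. In the cases covered by
Proposition~\ref{prop:bias}, it follows that
\begin{equation}\label{eq:totalbias}
  \Bigl|\Sigma_\kappa-\sum_{m=1}^k\kappa(R_m)\Bigr|\leq Ck^{-1/2}.
\end{equation}

Each cell probability of $\widehat R_m$ is an average of indicators depending
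on windows of length at most $3k$. Their covariance at distance $3k+i$ is at
most $C\rho^i$, so the average has variance at most $Ck/N$. There are at most
$k|\A|^{2k}=N^{o(1)}$ cells in all. By Chebyshev's inequality, the
probability that some cell has error greater than $N^{-1/4}$ is at most
$N^{-1/2+o(1)}$. This is summable over powers of two. By the Borel--Cantelli
lemma, almost surely
\[
  \max_{m\leq k}\|\widehat R_m-R_m\|\leq N^{-1/4+o(1)} .
\]

The coefficients $\alpha(R)$ and $\beta(R)$ are Lipschitz in total variation,
with absolute constants. For $\phi$, note that words of probability zero
almost surely never occur. Every other word of length $k$ has probability at
least $c_0^{k+1}=N^{-o(1)}$, where $c_0$ is the smallest positive entry of
$\pi$ and the $M_x$. Eventually, therefore, the first marginals of
$\widehat R_m$ and $R_m$ have the same support, and all their conditional
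laws differ by at most $N^{-1/4+o(1)}$. For each of the three coefficients,
the total sampling error is thus at most $N^{-1/4+o(1)}$. Together with
\eqref{eq:totalbias}, this gives $|T_n-\Sigma_\kappa|=O(k^{-1/2})$ almost
surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Use the family constructed above. Since
$\Pp_{\theta,\xi}(X_1={\vdash})=\varepsilon\pi_\sn(1+\theta)$, the frequency
of this letter yields a root-$n$ estimator of $\theta$. Given $f$, put
\[
  g:=\frac1c\Bigl(\frac1{f+\gamma}-1\Bigr).
\]
This function is upper semicontinuous with values in $[1,K]$. Choose $\xi$ by
Proposition~\ref{prop:weight}. Proposition~\ref{prop:embed} then gives
$\Phi(\theta,\xi)=f(\theta)$ for all $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
(i) Let $i_n$ be the largest integer $i\geq0$ with $(b-a)3^{-i}>2r_n$, and
let $i_n=0$ if there is none. Then $i_n\to\infty$. Put
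$\ell_n:=\lceil\log_2n\rceil$. For each $j$, only finitely many $n$ have
$i_n<2j$. We can therefore choose positive integers $L_1<L_2<\cdots$ such
that
\[
  j_n:=\#\{j:L_j\leq\ell_n\}\leq i_n/2\qquad\text{for all }n .
\]
Let $\omega_j$ be the indicator of the open set on which the fractional part
of $2^{L_j-1}\theta$ lies in $(1/2,1)$. Almost everywhere, $\omega_j(\theta)$
is the $L_j$th binary digit of $\theta$. The function
\[
  f:=a+2(b-a)\sum_{j\geq1}3^{-j}\omega_j
\]
is lower semicontinuous with values in $[a,b]$. Choose $\xi$ so that
$\Phi=f$.

If the sequences $(\omega_j(\theta))$ and $(\omega_j(\theta'))$ first differ
at an index $j\leq i_n$, then
$|f(\theta)-f(\theta')|\geq(b-a)3^{-j}>2r_n$. On a dyadic interval $J$ of
length $2^{-\ell_n}$, the $\omega_j$ with $j>j_n$ are independent fair bits
under normalized Lebesgue measure. Hence for every real $z$,
\begin{equation}\label{eq:smallball}
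  \bigl|\{\theta\in J:|f(\theta)-z|\leq r_n\}\bigr|
  \leq2^{-(i_n-j_n)}|J|\leq2^{-i_n/2}|J| .
\end{equation}

The logarithms of the nonzero matrix entries are Lipschitz in $\theta$, with
a common constant $C$. Fix $\theta_J\in J$. Since $|J|\leq1/n$, every word
$w$ of length $n$ satisfies $\Pp_\theta(w)\leq e^C\Pp_{\theta_J}(w)$ for
$\theta\in J$. Applying \eqref{eq:smallball} with $z=T_n(w)$ gives
\[
  \int_J\Pp_\theta(|T_n-f(\theta)|\leq r_n)\,d\theta
  \leq e^C\sum_w\Pp_{\theta_J}(w)\,2^{-i_n/2}|J|
  =e^C2^{-i_n/2}|J| .
\]
Summing over $J$ proves the first assertion. By Fatou's lemma, the integrand
has limit inferior zero almost everywhere, which is \eqref{eq:miss}.

(ii) Let $O\subset[0,1]$ be open and dense with measure less than $\eta$.
Choose $\xi$ so that $\Phi=a+(b-a)\1_O$. The continuous function
$\theta\mapsto\Pp_\theta(U_n\geq b)$ is at least $\lambda$ on $O$, and hence
everywhere.
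\end{proof}

\section{Discussion}

The lower bounds hold for finite-valued, $1$-dependent processes with
$\Phi=\phi(1)<1$. So a rate cannot be recovered by assuming fast mixing, a
known bound on $\Phi$, or a smooth parametric model. The same conclusion
applies to the single coefficient $\phi(1)$. The proof of
Proposition~\ref{prop:bias} locates the obstruction. Truncating the future
and sampling the finite blocks are harmless for every law in $\cH$. What
fails for $d\geq3$ is the truncation of the worst-case past.

Concentration inequalities under $\phi$-mixing require an upper bound on the
coefficients, and this is one motivation for estimating $\Phi$
in~\cite{KL,Yao}. Corollary~\ref{cor:slow}(ii) limits that use. There is a
one-parameter model in which $\Phi=0.01$ on $99\%$ of the parameter interval,
while every valid $95\%$ upper confidence bound is at least $0.99$ with
probability at least $0.95$, at every parameter value and sample size.

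We have not tried to minimize the number of states in
Theorem~\ref{thm:universal}. The least possible number remains open, as do
the best rates in the positive cases of Theorem~\ref{thm:threshold}.

\end{document}
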